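\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{An asymptotically exact minimax aggregation type classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cholaquidis, Fraiman, Kalemkerian and Llop proved that a nonlinear aggregate of $M$ classifiers is, in the limit, no worse than the best of them, provided that no pattern of predictions is tied. We determine the smallest possible remainder in this comparison, including its leading constant, as $M\to\infty$ and the aggregation sample size $l$ satisfies $l/\log M\to\infty$. The result holds under every margin condition on the patterns, and one explicit rule attains it for all such conditions at once. For example, with a fixed margin $h>0$ and $l\ge 2^M$, the minimax remainder is equivalent to $\frac38(2^M\log^2M/h^2)^{1/3}/l$. For fixed $M$, the same rule reaches the risk of the best function of the $M$ predictions exponentially fast, with or without ties.
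\end{abstract}

\noindent\textit{Key words}: Supervised classification; non-linear aggregation; margin condition; exact minimax constant.

\section{Introduction}

In supervised classification, especially with high dimensional or functional covariates, there are usually many competing rules and no way of telling in advance which is best. Aggregation uses a second sample, of size $l$, to turn $M$ such rules (experts) into one. The classical strategies select an expert or weight the experts; see \cite{tsy}, \cite{lecue}. Mojirsheibani \cite{moj} proposed a nonlinear strategy: record the pattern of the $M$ predictions at the new point, and take a majority among the observations with the same pattern. The idea was carried over to regression in \cite{cobra} and to metric spaces in \cite{cfkl14}. The main theorem of \cite{cfkl14} (Theorem 2 there) assumes that $M$ is fixed and that no pattern gives equal probability to the two labels. It concludes that the limiting risk is at most that of the best expert. The journal version \cite{cfkl16} states this for exact agreement of the patterns, which is the case the proof covers. It adds a remainder $\mathcal O(l^{-1/2})$, exponential in the absence of ties, with constants depending on the experts and on the distribution.

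Several results bear on how large the remainder has to be. Without assumptions, selecting an expert costs at most $\sqrt{\log M/(2l)}$, the counterpart of the optimal regret in sequential prediction \cite{cb}. Margin conditions improve this in \cite{lecue}, but only when some expert is close to the Bayes rule. Ben-David and Urner \cite{bu} and Bousquet and Zhivotovskiy \cite{bz} obtained fast rates without such an expert. Applied to the patterns, \cite{bz} gives $2^M/(hl)$ up to logarithms under a margin $h$. For deterministic labels ($h=1$), Ben-David, Hanneke, Mansouri and Shaeiri \cite{bhms} recently found the cube root dependence on the number of points of disagreement, which here gives $2^{M/3}/l$ up to logarithms. These two results are the closest to ours. Kontorovich and Pinelis \cite{kp} found an exact constant for another benchmark, the best of all classifiers on a finite set.

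We obtain the minimax remainder up to a factor $1+o(1)$, for all margin conditions and all $l\gg\log M$. It is given by a variational formula, as in Pinsker's theorem \cite{pinsker}, and is attained by a rule that does not know the margin condition. To our knowledge, no exact constant was available for this problem under a nontrivial margin condition. We borrow from \cite{bz} the idea of using a local majority where two experts disagree. Our selection criteria adapt the idea of $Q$-aggregation \cite{drz}. The new ingredient is a growing committee of experts, which allows the information in the experts and in the local majorities to be added with no first order loss.

Section \ref{setup} defines the rule and Section \ref{results} states the two theorems. Section \ref{examples} evaluates the formula in examples and shows that the original rule does not attain it. The proofs are collected in the Appendix.

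\section{The setup}\label{setup}

Let $(X,Y)$ be a random pair in $\mathcal F\times\{-1,1\}$, where $\mathcal F$ is a metric space. The experts $g_1,\dots,g_M$, $M\ge2$, may have been trained on a first sample $\mathcal D_k$. We condition on $\mathcal D_k$ throughout, so they are fixed. The aggregate is built from a sample $\mathcal E_l$ of $l$ further independent copies of $(X,Y)$. We write
\[
D=2^M,\qquad d=\log M,\qquad Z=(g_1(X),\dots,g_M(X))\in\CC=\{-1,1\}^M,
\]
and call the elements $\nu$ of $\CC$ \emph{cells}. Let $p_\nu=\PP(Z=\nu)$ and $r_\nu=\E(Y|Z=\nu)$, with $r_\nu=0$ if $p_\nu=0$. We identify $g_m$ with the function $\nu\mapsto\nu_m$. For $f:\CC\to\mathbb R$ put
\[
U(f)=\E\big(Yf(Z)\big)=\sum_\nu p_\nu r_\nu f(\nu).
\]
A classifier $f:\CC\to\{-1,1\}$ then has risk $L(f)=\PP(f(Z)\ne Y)=(1-U(f))/2$.

The \emph{voting rule} of a sample assigns to each cell the sign of the sum of the labels observed in it. If the sum is zero, an independent fair coin is tossed for that cell. The rule $g_T$ of \cite{cfkl14} is the voting rule of $\mathcal E_l$, except that it resolves ties as $-1$.

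To define the new rule, let
\[
K=\max\{2,\lceil d^{1/5}\rceil\},\qquad \eps=\tfrac14K^{-1/4},\qquad l_0=\lfloor\eps l\rfloor,
\]
and assume $l_0\ge1$. Split $\mathcal E_l$ into a \emph{main} block of size $l_1=l-3l_0$ and three blocks of size $l_0$, called \emph{pilot}, \emph{arbitration} and \emph{validation}. Let $t$, $t_0$ and $t'$ be the voting rules of the main, pilot and arbitration blocks. Let $\widehat U(f)$ and $\widehat U'(f)$ be the averages of $Yf(Z)$ over the main and validation blocks.

\begin{enumerate}
\item \emph{Committee.} With $\chi_{mm'}=\ind_{\{g_m\ne g_{m'}\}}$, choose a set $S$ of $K$ distinct indices maximizing
\begin{equation}\label{committee}
\sum_{m\in S}\widehat U(g_m)+\frac{\eps}{K-1}\sum_{\{m,m'\}\subset S}\widehat U(t_0\chi_{mm'}).
\end{equation}
\item \emph{Candidates.} Order the $D$ cells by increasing number of pilot observations, breaking ties in a fixed way. For $0\le i\le K^{21}$ let $B_i$ consist of the first $\lfloor iD/K^{21}\rfloor$ cells. List as $f_1,\dots,f_J$, with $J\le 2K^{23}$, the following classifiers:
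\begin{itemize}
\item the voting rule $t$;
\item $\sgn(g_m+g_{m'}+t_0)$ for $m,m'\in S$, which is $g_m$ when $m=m'$;
\item for $0\le i\le K^{21}$, $1\le j\le K$ and $m\in S$, the classifier equal to
\begin{equation}\label{weighted}
\sgn\Big(\sum_{m'\in S}g_{m'}+(j-\tfrac12)t\Big)\ \text{ on }B_i,\qquad g_m\ \text{ off }B_i.
\end{equation}
\end{itemize}
\item \emph{Final vote.} Choose $(i,j)\in\{1,\dots,J\}^2$ maximizing $\widehat U'(f_i+f_j+t'\ind_{\{f_i\ne f_j\}})$, and set
\[
\hat g=\sgn(f_i+f_j+t').
\]
\end{enumerate}

\begin{rmk}
\begin{itemize}
\item[a)] The rule uses only the patterns and the labels. Its parameters depend only on $M$ and $l$, and their exponents have not been optimized.
\item[b)] The average $\bar g_S=K^{-1}\sum_{m\in S}g_m$ is close to zero on most cells, whatever $S$ is. On $B_i$, the average of (\ref{weighted}) over $j$ is $\bar g_S+(1-|\bar g_S|)t$. So the voting rule keeps almost its full weight, and the committee loses none of its own. With only two experts, the voting rule would be used on just half of the cells.
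\end{itemize}
\end{rmk}

\section{Asymptotic results}\label{results}

Assumption $(\mathcal H)$ of \cite{cfkl14} says that $p_\nu r_\nu\ne0$ for all $\nu$. The first theorem shows that $\hat g$ satisfies the conclusion of the main theorem of \cite{cfkl14} without it. Let $L_\CC\le\min_mL(g_m)$ be the least risk of a function of $Z$. Let $\mu$ be the least nonzero value of $|p_\nu r_\nu|$. If there is no such value, all functions of $Z$ have the same risk.

\begin{thm}\label{fixed}
For all experts and all distributions,
\[
\PP\big(L(\hat g)>L_\CC\big)\le(D+J^2)\exp(-l_0\mu^2/5).
\]
In particular, for fixed $M$, $\lim_{l\to\infty}\E L(\hat g)=L_\CC\le\min_mL(g_m)$.
\end{thm}

The optimality result needs a quantitative form of $(\mathcal H)$. A \emph{margin profile} is a nondecreasing function $h:[0,1]\to[0,1]$. Let $\mathcal P_h$ be the class of distributions of $(X,Y)$ such that
\[
(\mathcal H_h)\hspace{2cm}\PP\big(|r_Z|<h(s)\big)\le s\qquad\text{for all }s\in[0,1].
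\]
The profile $h\equiv0$ imposes nothing. A constant profile is Massart's condition \cite{mn} for the pair $(Z,Y)$, and $(\mathcal H)$ implies it with a positive constant. A power profile is Tsybakov's condition \cite{tsy}. No expert is assumed to be close to the Bayes rule.

With $I_0,I_1$ the modified Bessel functions, let $\psi(\lambda)=\lambda e^{-\lambda}\big(I_0(\lambda)+I_1(\lambda)\big)$. Define
\begin{gather*}
G(u)=\inf\Big\{\int_0^uh(s)^2\psi(\lambda(s))\,ds:\ \lambda>0\text{ measurable},\ \int_0^u\frac{ds}{\lambda(s)}\le\frac{2^M}{l}\Big\},\\
R=R(l,M,h)=\sup_{0\le u\le1}\Big\{\sqrt{\frac{u\log M}{2l}}-\frac{G(u)}2\Big\}.
\end{gather*}
For a rule $\tilde g$ and a distribution $P$, write $\Reg(\tilde g,P)=\E L(\tilde g)-\min_mL(g_m)$.

\begin{thm}\label{main}
Let $M\to\infty$ and $l/\log M\to\infty$, and let the margin profile $h$ depend on $M$ in any way.
\begin{itemize}
\item[a)] For any experts,
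\[
\sup_{P\in\mathcal P_h}\Reg(\hat g,P)\le(1+o(1))\,R(l,M,h).
\]
\item[b)] Fix experts that take all $2^M$ patterns on $\mathcal F$. Every rule $\tilde g$ built from $\mathcal E_l$ satisfies
\[
\sup_{P\in\mathcal P_h}\Reg(\tilde g,P)\ge(1-o(1))\,R(l,M,h),
\]
even if it is randomized, uses the covariates themselves, and knows the experts and $h$.
\end{itemize}
\end{thm}

In the formula, $u$ is the mass of the region where the problem is hard. The square root is the largest advantage that one expert can have there without being identified. The term $G(u)/2$ is the least that voting recovers in that region, and $\lambda(s)$ is the expected number of observations per cell at margin level $h(s)$.

\section{Some explicit cases}\label{examples}

For $h\equiv0$ we recover the familiar value $R=\sqrt{\log M/(2l)}$. The two standard margin conditions give the following.

\begin{cor}\label{explicit}
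Let $M\to\infty$.
\begin{itemize}
\item[a)] For a constant profile $h$,
\[
R=\max_{0\le u\le1}\Big\{\sqrt{\frac{ud}{2l}}-\frac{h^2u}2\,\psi\Big(\frac{lu}D\Big)\Big\}.
\]
In particular, for $h>0$,
\begin{align*}
R&\sim\frac38\,\frac{(d^2D)^{1/3}}{h^{2/3}\,l}&&\text{if }\frac{h^4D}d\to\infty\text{ and }l\ge\frac12\Big(\frac{dD^2}{h^4}\Big)^{1/3},\\
R&\sim\Big(\frac{4\pi}{729}\Big)^{1/4}\frac{(d^3D)^{1/4}}{h\,l}&&\text{if }\frac{h^4D}d\to0\text{ and }l\ge\frac{\sqrt{\pi dD}}{3h^2}.
\end{align*}
\item[b)] Let $h(s)=s^{1/\kappa}$ with $\kappa>0$ fixed, and $\vartheta=3\kappa/(3\kappa+4)$. If $(l/D)(d/D)^{\kappa/4}\to\infty$, then
\[
R\sim\Big(1-\frac\vartheta3\Big)\sqrt{\frac d{2l}}\,\Big(\frac{\pi dD}{9\vartheta l^2}\Big)^{\kappa/(4\kappa+8)}.
\]
\end{itemize}
\end{cor}

A change of rule is necessary to reach these values.

\begin{prop}\label{original}
If the experts take all patterns and $h\in(0,1]$ is constant, then
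\[
\sup_{P\in\mathcal P_h}\Reg(g_T,P)\ge\frac1{128}\min\Big\{1,\sqrt{\frac Dl},\frac D{hl}\Big\}.
\]
\end{prop}

For instance, take $h=1$ and $l=2^M$. Then $g_T$ can be worse than the best expert by a fixed amount, and the usual bound for selecting an expert is of order $2^{-M/2}\sqrt{\log M}$. The worst case remainder of $\hat g$ is $(\frac38+o(1))\,2^{-2M/3}(\log M)^{2/3}$, and no rule has a smaller constant.

\section{Concluding remarks}

The comparison between a nonlinear aggregate and the best expert now has an exact remainder under every margin condition on the patterns, and adapting to that condition costs nothing to first order. Three limitations should be kept in mind. The $o(1)$ terms in our proof decrease very slowly, so we make no claim about moderate $M$. The exact constant for fixed $M$ is not determined. Finally, the lower bound uses all $2^M$ patterns, and experts that produce far fewer may allow a smaller remainder.

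\section{Appendix: Proof of results}

The letters $C,c$ denote positive absolute constants. We need four lemmas.

\begin{lem}\label{psi}
The function $\psi$ is increasing, the function $x\mapsto\psi(1/x)$ is convex, and
\begin{equation}\label{psiint}
\psi(\lambda)=\frac1\pi\int_0^\pi\frac{1-e^{-\lambda(1-\cos\omega)}}{1-\cos\omega}\,d\omega .
\end{equation}
For $0\le\theta\le1$ we have $\theta\psi(\lambda)\le\psi(\theta\lambda)\le\sqrt\theta\,\psi(\lambda)$. Moreover $\psi(\lambda)\sim\lambda$ at $0$, $\psi(\lambda)\sim\sqrt{2\lambda/\pi}$ at $\infty$, and
\[
\tfrac12\min\{\lambda,\sqrt\lambda\}\le\psi(\lambda)\le\min\{\lambda,\sqrt{2\lambda/\pi}\}.
\]
\end{lem}

\begin{proof}
We use the standard relations $I_0\ge I_1\ge I_2\ge0$, $I_0'=I_1$, $(\lambda I_1)'=\lambda I_0$, $\lambda(I_0-I_2)=2I_1$ and $e^{-\lambda}I_j(\lambda)\sim(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. They give
\[
\psi'(\lambda)=e^{-\lambda}I_0(\lambda)=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos\omega)}d\omega,
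\]
hence (\ref{psiint}), concavity and the two equivalents. They also give $2\lambda\psi'\ge\psi$. So $\psi(\lambda)/\lambda$ is nonincreasing and $\psi(\lambda)/\sqrt\lambda$ is nondecreasing. Together with $\psi(1)>1/2$, this proves all the inequalities. At $x=1/\lambda$, the second derivative of $\psi(1/x)$ is $\lambda^3e^{-\lambda}\big(2I_0-\lambda(I_0-I_1)\big)$. It is nonnegative because $\lambda(I_0-I_1)\le\lambda(I_0-I_2)=2I_1\le2I_0$.
\end{proof}

Let $W_n$ be a sum of $n$ independent variables that equal $\pm1$ with probabilities $p(1\pm\rho)/2$ and $0$ otherwise, where $p,\rho\in[0,1]$. Put $e_n(p,\rho)=\E\sgn(W_n)$, with $\sgn0=0$. A voting rule $t$ based on $n$ observations satisfies $\E\,r_\nu t(\nu)=|r_\nu|e_n(p_\nu,|r_\nu|)$.

\begin{lem}\label{cell}
The quantity $e_n(p,\rho)$ is nonnegative and nondecreasing in $n$ and $p$. For $p<1/2$,
\begin{equation}\label{sharpcell}
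\rho\Big(1-\frac{np\rho^2}2\Big)\psi(np)\le e_n(p,\rho)\le\frac{\rho\,\psi(np)}{1-2p}.
\end{equation}
For all $p$, $\ e_n(p,\rho)\ge\frac16\min\{1,\rho\psi(np)\}$ and $1-e_n(p,\rho)\le\exp(-np\rho^2/2)$.
\end{lem}

\begin{proof}
Since $(1-\rho)\PP(W_j=1)=(1+\rho)\PP(W_j=-1)$, conditioning on $W_j$ gives $e_{j+1}-e_j=p\rho\,\PP(W_j=0)$. Thus
\[
e_n(p,\rho)=p\rho\sum_{j<n}\PP(W_j=0),
\]
which is nondecreasing in $n$. Monotonicity in $p$ follows from $e_n(p,\rho)=\E e_N(1,\rho)$ with $N$ binomial$(n,p)$.

Let $p<1/2$, let the subscript $0$ refer to $\rho=0$, and let $N_j$ count the nonzero terms of $W_j$. We have $\PP(W_j=0)=\E_0\big[(1-\rho^2)^{N_j/2};W_j=0\big]$, and $N_j$ is even on this event. Hence
\[
0\le\PP_0(W_j=0)-\PP(W_j=0)\le\frac{\rho^2}2\E_0[N_j;W_j=0]=\frac{jp\rho^2}2\PP_0(W_{j-1}=1).
\]
With $x=1-\cos\omega$, Fourier inversion gives $\PP_0(W_j=w)=\pi^{-1}\int_0^\pi(1-px)^j\cos(w\omega)\,d\omega$, which is largest at $w=0$. Summing over $j$, we get $\rho(1-np\rho^2/2)\Sigma\le e_n\le\rho\Sigma$, where
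\[
\Sigma=p\sum_{j<n}\PP_0(W_j=0)=\frac1\pi\int_0^\pi\frac{1-(1-px)^n}x\,d\omega.
\]
As $e^{-npx/(1-2p)}\le(1-px)^n\le e^{-npx}$, Lemma \ref{psi} yields $\psi(np)\le\Sigma\le\psi(np)/(1-2p)$. This proves (\ref{sharpcell}).

For general $p$, use monotonicity and apply (\ref{sharpcell}) at $\min\{p/3,1/(n\rho^2)\}$, noting that $\rho\psi(\rho^{-2})\ge1/2$. Finally, $1-e_n$ is the sum, over all sequences of $n$ terms, of the smaller of their probabilities under $\rho$ and $-\rho$. Bounding a minimum by a geometric mean gives $1-e_n\le(1-p+p\sqrt{1-\rho^2})^n\le e^{-np\rho^2/2}$.
\end{proof}

Define
\[
\gamma_\nu=|r_\nu|\min\{1,|r_\nu|\psi(lp_\nu)\}.
\]
Lemmas \ref{psi} and \ref{cell} imply
\begin{equation}\label{gain}
|r_\nu|\,e_n(p_\nu,|r_\nu|)\ge\frac n{6l}\,\gamma_\nu\qquad(n\le l).
\end{equation}
Considering separately the two possible values of $\gamma_\nu$, we also get
\begin{align}
r_\nu^2\psi(\lambda)&\le\sqrt\theta\,\gamma_\nu+\gamma_\nu^2\sqrt\lambda\qquad\text{if }\lambda\le\theta lp_\nu\text{ and }\theta\le1,\label{split}\\
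lp_\nu r_\nu^2&\le2\gamma_\nu\big(1+\sqrt{lp_\nu}\big)+\gamma_\nu^2\,lp_\nu.\label{snr}
\end{align}

Below, $y_N$ denotes a random variable of the form $\log N+z$, where $z\ge0$ and $\PP(z>w)\le e^{-w}$ for all $w\ge0$. It may change from one occurrence to the next.

\begin{lem}\label{dev}
Let $\widehat U$ and $t$ be the empirical average and the voting rule of a sample of size $n$. Consider a fixed family of at most $N$ functions $f$ on $\CC$.
\begin{itemize}
\item[a)] If $|f|\le3$ for all $f$, then simultaneously
\[
(\widehat U-U)(f)\le\sqrt{2y_N\,\E f(Z)^2/n}+2y_N/n.
\]
\item[b)] If $0\le f\le1$ for all $f$, then simultaneously
\[
U(ft)\ge\sum_\nu f(\nu)p_\nu|r_\nu|e_n(p_\nu,|r_\nu|)-\Big(y_N\sum_\nu f(\nu)\min\{8p_\nu/n,\,2p_\nu^2r_\nu^2\}\Big)^{1/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Part a) is Bernstein's inequality with a union bound.

For b), write $U(ft)=\sum_\nu w_\nu\xi_\nu$, where $w_\nu=f(\nu)p_\nu|r_\nu|$ and $\xi_\nu=\sgn(r_\nu)t(\nu)$, omitting cells with $w_\nu=0$. Given the cell counts $(N_\nu)$, the $\xi_\nu$ are independent. For $s\ge0$,
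\[
\E(e^{-sw_\nu\xi_\nu}|N_\nu)=\cosh(sw_\nu)-e_{N_\nu}(1,|r_\nu|)\sinh(sw_\nu)
\]
is a nonnegative nonincreasing function of $N_\nu$. Multinomial counts are negatively associated \cite{jp}, so the expectation of a product of such functions is at most the product of their expectations. Thus $\E e^{-sU(ft)}\le\prod_\nu\E e^{-sw_\nu\xi_\nu}$.

The Kearns--Saul inequality (\cite{ks}; see \cite{bk} for a proof) states that a Bernoulli variable $\zeta$ with mean $q<1/2$ satisfies
\[
\log\E e^{s(\zeta-q)}\le\frac{(1-2q)s^2}{4\log((1-q)/q)}.
\]
For $q=\PP(\xi_\nu=-1)$, Lemma \ref{cell} gives $\log((1-q)/q)\ge\log(1/(2q))\ge np_\nu r_\nu^2/2$. Combining this with Hoeffding's lemma,
\[
\log\E e^{-sw_\nu(\xi_\nu-\E\xi_\nu)}\le s^2f(\nu)^2\min\{2p_\nu/n,\ p_\nu^2r_\nu^2/2\}.
\]
Chernoff's bound, a union bound and $f^2\le f$ finish the proof.
\end{proof}

Write $A(u)=\sqrt{ud/(2l)}$. The constant function $\lambda=lu/D$ shows that $G(u)\le lu^2/D$, so $R>0$. Put
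\[
\beta=\frac d{lR},\qquad u_0=\frac{lR^2}d,\qquad\text{so that}\qquad R=\beta u_0,\quad\beta^2lu_0=d,\quad A(xu_0)=R\sqrt{x/2}.
\]

\begin{lem}\label{scale}
In the setting of Theorem \ref{main}, $\beta\to0$, and the following hold for large $M$ and all $P\in\mathcal P_h$.
\begin{itemize}
\item[a)] $G(\theta u)\le\theta^{3/2}G(u)$ for $0<\theta\le1$, and $G(xu_0)\ge2R(x/8)^{3/2}$ for $8\le x\le1/u_0$.
\item[b)] Let $\Lambda$ be a set of cells of total mass $u$. If $\lambda_\nu>0$ and $\sum_\Lambda lp_\nu/\lambda_\nu\le D$, then $G(u)\le\sum_\Lambda p_\nu r_\nu^2\psi(\lambda_\nu)$.
\item[c)] $\PP(\gamma_Z<a\beta)\le Ca^2u_0$ for $1\le a\le K^2$.
\end{itemize}
\end{lem}

\begin{proof}
For fixed $a$, taking $u=ad/l$ in the definition of $R$ gives $1/\beta\ge\sqrt{a/2}-a^2d/(2D)$ for large $M$. Hence $\beta\to0$.

a) If $\lambda$ is admissible for $u$, then $\theta\lambda(s/\theta)$ is admissible for $\theta u$. The first claim follows from Lemma \ref{psi} and the monotonicity of $h$. Since $A(8u_0)=2R$, the definition of $R$ forces $G(8u_0)\ge2R$. The second claim now follows from the first.

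b) Lay the cells of $\Lambda$ along $[0,u)$ as half-open intervals of lengths $p_\nu$, in increasing order of $|r_\nu|$. If $s$ lies in the interval of $\nu$, then $|r_\nu|\ge h(s)$, since otherwise $\PP(|r_Z|<h(s))>s$. Take $\lambda(s)=\lambda_\nu$ on that interval.

c) Let $u=xu_0$ be the probability in question, and assume $x\ge8$. Apply b) to the cells with $p_\nu>0$ and $\gamma_\nu<a\beta$, taking $\lambda_\nu=2\min\{lp_\nu,lu/D\}$. This is allowed because $lp_\nu/\lambda_\nu\le\frac12+Dp_\nu/(2u)$. By a), $\psi(2\lambda)\le2\psi(\lambda)$ and (\ref{split}),
\[
2R(x/8)^{3/2}\le G(u)\le2u\big(a\beta+a^2\beta^2\sqrt{lu/D}\big)=2R\big(ax+a^2x^{3/2}\sqrt{d/D}\big).
\]
As $K^4\sqrt{d/D}\to0$, this gives $x\le Ca^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $f$ be any candidate. For each pair $(i,j)$ put
\[
\phi'_{ij}=\tfrac12\big(\ind_{\{f\ne f_i\}}+\ind_{\{f\ne f_j\}}\big),\qquad
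F'_{ij}=\tfrac12(f_i+f_j)+t'\ind_{\{f_i\ne f_j\}}-f-t'\phi'_{ij}.
\]
Then $|F'_{ij}|\le3$, and $F'_{ij}$ vanishes where $\phi'_{ij}$ does. The criterion of the selected pair $(f_i,f_j)$ is at least the average of the criteria of $(f,f_i)$ and $(f,f_j)$. This says exactly that $\widehat U'(F'_{ij})\ge0$. Since $\hat g=F'_{ij}+f+t'\phi'_{ij}$ for the selected pair,
\begin{equation}\label{final}
U(f)-U(\hat g)\le\max_{i,j}\big\{(\widehat U'-U)(F'_{ij})-U(t'\phi'_{ij})\big\}.
\end{equation}

By Lemma \ref{cell}, with probability at least $1-De^{-l_0\mu^2/2}$ both $t$ and $t'$ equal $\sgn r_\nu$ on every cell with $p_\nu r_\nu\ne0$. In that case $L(t)=L_\CC$ and $U(t'\phi'_{ij})\ge0$. Take $f=t$. If $L(\hat g)>L_\CC$, the left side of (\ref{final}) is at least $2\mu$, so $(\widehat U'-U)(F'_{ij})\ge2\mu$ for some pair. Given the other three blocks, Hoeffding's inequality bounds the probability of this by $J^2e^{-2l_0\mu^2/9}$.
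\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
Fix $P\in\mathcal P_h$. All estimates below are uniform in $P$ and in the experts. For random variables we write $V\preceq V'$ if $\E(V-V')_+=o(R)$. Put $T=K^2$. Then $T=o(\sqrt d)$, $\eps^2T\to\infty$, $l_0\sim\eps l$ and $l_1\sim l$. Let
\[
\Lambda=\{\nu:p_\nu>0,\ \gamma_\nu<T\beta\},\qquad u=\PP(Z\in\Lambda).
\]
By Lemma \ref{scale},
\begin{equation}\label{small}
u\le CT^2u_0,\qquad\sqrt{u/l}\le CTR/\sqrt d=o(R),\qquad d/l=\beta R=o(R).
\end{equation}
We shall repeatedly use $\sqrt{ab}-\theta a\le b/(4\theta)$.

\medskip\noindent\emph{Step 1: the final vote loses $o(R)$.}
Condition on the main and pilot blocks, and let $f$ be the best candidate. For a pair $(i,j)$ put $w=\sum_\nu p_\nu\phi'_{ij}(\nu)$. Then
\[
\sum_\nu p_\nu F'_{ij}(\nu)^2\le18w,\qquad\sum_\nu p_\nu\phi'_{ij}(\nu)\gamma_\nu\ge\beta w-\beta\,\PP(\gamma_Z<\beta).
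\]
Apply Lemma \ref{dev} a), conditionally on $t'$, and Lemma \ref{dev} b). Let $y$ be the sum of the two variables $y_{J^2}$. By (\ref{gain}) and Lemma \ref{scale} c), each term of the maximum in (\ref{final}) is at most
\[
C\sqrt{\frac{wy}{\eps l}}+\frac{Cy}{\eps l}-c\eps\beta w+C\eps\beta u_0\le\frac{Cy}{\eps^2l\beta}+C\eps R.
\]
The right side has expectation at most $CR\big(\log K/(\eps^2d)+\eps\big)=o(R)$. Hence
\begin{equation}\label{step1}
\max_jU(f_j)-U(\hat g)\preceq0.
\end{equation}

\medskip\noindent\emph{Step 2: a decomposition.}
Let $g_*$ be a best expert. If $*\in S$, then $g_*$ is a candidate. Suppose that $*\notin S$, and define
\[
F_{mm'}=g_m-g_*+\eps t_0(\chi_{mm'}-\chi_{*m'}),\qquad\phi_{mm'}=\tfrac12(\chi_{*m}+\chi_{*m'}).
\]
Let $\ave$ denote the average over ordered pairs of distinct elements of $S$. Replacing $m\in S$ by $*$ does not increase (\ref{committee}). Averaging this inequality over $m$ gives $\ave\widehat U(F_{mm'})\ge0$.

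Let $B$ be one of the sets $B_i$, to be chosen in Step 5 as a function of $P$ and the pilot block. The average of $\sgn(g_m+g_{m'}+t_0)$ is $\bar g_S+t_0\ave\chi_{mm'}$. The average of the candidates (\ref{weighted}) over $j$ and $m$ is $\bar g_S+(1-|\bar g_S|)t\ind_B$. Mixing these two with weights $\eps$ and $1-\eps$, we see that
\[
g_*+\ave F_{mm'}+\eps t_0\ave\phi_{mm'}+(1-\eps)(1-|\bar g_S|)t\ind_B
\]
is a convex combination of candidates. So, whether or not $*\in S$,
\begin{equation}\label{step2}
U(g_*)-\max_jU(f_j)\le\big(I-(1-\eps)II\big)_+,
\end{equation}
where
\[
I=\max_{m,m'}\big\{(\widehat U-U)(F_{mm'})-\eps U(t_0\phi_{mm'})\big\},\qquad
II=\min_{|S'|=K}U\big((1-|\bar g_{S'}|)t\ind_B\big).
\]
Here $m,m'$ range over all experts and $S'$ over all sets of $K$ experts.

\medskip\noindent\emph{Step 3: the term $I$.}
We split each function into its parts on and off $\Lambda$. Lemma \ref{dev} a) is applied conditionally on the pilot block. On $\Lambda$, Lemma \ref{dev} and (\ref{small}) give
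\begin{align*}
\max_m(\widehat U-U)(g_m\ind_\Lambda)&\preceq\sqrt{2ud/l_1},&
(\widehat U-U)(-g_*\ind_\Lambda)&\preceq0,\\
\max_{m,m'}\eps(\widehat U-U)\big(t_0(\chi_{mm'}-\chi_{*m'})\ind_\Lambda\big)&\preceq C\eps A(u),&
\max_{m,m'}\big\{-\eps U(t_0\phi_{mm'}\ind_\Lambda)\big\}&\preceq C\sqrt\eps A(u).
\end{align*}
Off $\Lambda$, put $w=\sum_{\nu\notin\Lambda}p_\nu\phi_{mm'}(\nu)$ and note that $F_{mm'}^2\le18\phi_{mm'}$. Let $y$ be the sum of the two variables $y_{M^2}$ supplied by Lemma \ref{dev}. By (\ref{gain}), the contribution of these cells is at most
\[
C\sqrt{wy/l}+Cy/l-c\eps^2T\beta w\le Cy\Big(\frac1{\eps^2T\beta l}+\frac1l\Big).
\]
The right side has expectation at most $CR/(\eps^2T)+Cd/l=o(R)$. Since $\sqrt{2ud/l}=2A(u)$,
\begin{equation}\label{step3}
I\preceq2(1+o(1))A(u).
\end{equation}

\medskip\noindent\emph{Step 4: the gain available on cells of small mass.}
Let
\[
\Lambda_0=\{\nu\in\Lambda:p_\nu\le T^9u_0/D\},\qquad\Gamma_\nu=p_\nu r_\nu^2\psi(lp_\nu).
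\]
On $\Lambda_0$ we have $\beta^2lp_\nu\le T^9d/D$, so (\ref{split}) gives $r_\nu^2\psi(lp_\nu)\le2T\beta$. Therefore
\begin{equation}\label{maxgain}
\Gamma_\nu\le2K^{20}R/D\qquad(\nu\in\Lambda_0).
\end{equation}
Apply Lemma \ref{scale} b) with $\lambda_\nu=lp_\nu/(1-\eps)$ on $\Lambda_0$ and $\lambda_\nu=lu/(\eps D)$ on $\Lambda\setminus\Lambda_0$. On the latter set, $\lambda_\nu/(lp_\nu)\le C/(\eps T^7)<1$ by (\ref{small}). By (\ref{split}), its contribution is at most
\[
u\Big(\frac{CT\beta}{\sqrt{\eps T^7}}+T^2\beta^2\sqrt{\frac{lu}{\eps D}}\Big)\le CR\Big(\frac1{\sqrt{\eps T}}+T^5\sqrt{\frac d{\eps D}}\Big)=o(R).
\]
As $\psi(\lambda/(1-\eps))\le\psi(\lambda)/(1-\eps)$, we conclude that
\begin{equation}\label{step4}
\sum_{\nu\in\Lambda_0}\Gamma_\nu\ge(1-\eps)G(u)-o(R).
\end{equation}

\medskip\noindent\emph{Step 5: the term $II$.}
We show that, for a suitable $B$,
\begin{equation}\label{step5}
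(1-o(1))G(u)\preceq II.
\end{equation}
If $\beta>D^{-1/4}$, take $B=B_0=\emptyset$, so that $II=0$. Using $\psi(\lambda)\le\lambda$,
\[
\sum_{\Lambda_0}\Gamma_\nu\le\frac{ulT^9u_0}D\le\frac{CT^{11}d}{\beta^3D}\,R=o(R),
\]
and (\ref{step5}) follows from (\ref{step4}).

Assume now $\beta\le D^{-1/4}$. Let $N_\nu$ be the pilot counts and $\tau=l_0u_0D^{-3/4}$. Let $B$ be the largest $B_i$ contained in $\{\nu:N_\nu\le\tau\}$. The latter set is an initial segment of our ordering, so $B$ misses at most $D/K^{21}+1$ of its cells. By Markov's inequality, $\PP(N_\nu>\tau)\le T^9D^{-1/4}$ for $\nu\in\Lambda_0$. Thus
\begin{equation}\label{missed}
\E|\Lambda_0\setminus B|=o(D/K^{20}).
\end{equation}

Next we bound $v=\sum_{\Lambda\cap B}p_\nu^2r_\nu^2$. If $l_0p_\nu\le2\tau$, then $\beta^2lp_\nu\le2dD^{-3/4}$. Otherwise $\PP(N_\nu\le\tau)\le e^{-l_0p_\nu/8}$, so $lp_\nu\PP(N_\nu\le\tau)\le C/\eps$. In both cases
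\[
\beta^2lp_\nu\,\PP(N_\nu\le\tau)\le CdD^{-1/2}/\eps.
\]
By (\ref{snr}), it follows that $lp_\nu r_\nu^2\,\PP(N_\nu\le\tau)\le D^{-1/5}$ on $\Lambda$ for large $M$. Hence
\begin{equation}\label{var}
\E v\le uD^{-1/5}/l=o\big(R^2/(Kd)\big).
\end{equation}

Given the pilot block, the functions $\phi=(1-|\bar g_{S'}|)\ind_B$ form a fixed family of size at most $M^K$. We apply Lemma \ref{dev} b) separately off and on $\Lambda$. Off $\Lambda$, with $w=\sum_{\nu\notin\Lambda}p_\nu\phi(\nu)$,
\[
U(\phi t\ind_{\Lambda^c})\ge cT\beta w-C\sqrt{wy_{M^K}/l}\ge-Cy_{M^K}/(T\beta l),
\]
and $\E y_{M^K}/(T\beta l)\le CKR/T=o(R)$. On $\Lambda$,
\[
U(\phi t\ind_\Lambda)\ge\sum_{\nu\in\Lambda_0}\phi(\nu)p_\nu|r_\nu|e_{l_1}(p_\nu,|r_\nu|)-\sqrt{2vy_{M^K}},
\]
and the square root has expectation $o(R)$ by (\ref{var}).

Uniformly on $\Lambda_0$ we have $p_\nu\to0$ and, by (\ref{snr}), $lp_\nu r_\nu^2\to0$. So (\ref{sharpcell}) gives $p_\nu|r_\nu|e_{l_1}(p_\nu,|r_\nu|)\ge(1-o(1))\Gamma_\nu$ there. For every $S'$, Hoeffding's inequality for the uniform law on $\CC$ gives
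\[
\big|\{\nu:|\bar g_{S'}(\nu)|>\eps\}\big|\le2De^{-K\eps^2/2}=2De^{-\sqrt K/32}=o(D/K^{20}).
\]
Apart from these cells and those of $\Lambda_0\setminus B$, we have $\phi\ge1-\eps$ on $\Lambda_0$. Now (\ref{maxgain}) and (\ref{missed}) yield $(1-o(1))\sum_{\Lambda_0}\Gamma_\nu\preceq II$, and (\ref{step4}) gives (\ref{step5}).

\medskip\noindent\emph{Step 6: conclusion.}
By (\ref{step1}), (\ref{step2}), (\ref{step3}) and (\ref{step5}), there is $\delta\to0$ such that
\[
\Reg(\hat g,P)\le\big((1+\delta)A(u)-(1-\delta)G(u)/2\big)_++o(R).
\]
Let $\theta=(1-\delta)^2/(1+\delta)^2$. Since $A(\theta u)=\sqrt\theta A(u)$ and $G(\theta u)\le\theta G(u)$,
\[
(1+\delta)A(u)-(1-\delta)\frac{G(u)}2\le\frac{(1+\delta)^2}{1-\delta}\Big(A(\theta u)-\frac{G(\theta u)}2\Big)\le(1+o(1))R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b)]
We use distributions supported on one point of $\mathcal F$ per cell, so that $X$ and $Z$ can be identified. Fix $a\in(0,1/4)$. Choose $u$ and an admissible $\lambda$ such that
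\[
A(u)-\mathcal I/2\ge(1-a)R,\qquad\text{where }\ \mathcal I=\int_0^uh(s)^2\psi(\lambda(s))\,ds.
\]
Then $u\ge u_0$. Also $G(u)<2A(u)$, so Lemma \ref{scale} a) gives $u\le16u_0$. Thus $A(u)$ and $\mathcal I$ are at most $CR$, and
\[
b=\sqrt{2(1-3a)d/(lu)}\le\sqrt2\,\beta\to0.
\]

\medskip\noindent\emph{The distributions.}
Cut $[0,u]$ into $M$ equal intervals with left endpoints $s_j=(j-1)u/M$. Let $k_j$ be the integral of $l/\lambda$ over the $j$-th interval. Then $\sum_jk_j\le D$. By Jensen's inequality and Lemma \ref{psi},
\begin{equation}\label{jensen}
\mathcal I\ge\sum_j\frac uM\,h(s_j)^2\,\psi\Big(\frac{lu}{Mk_j}\Big).
\end{equation}
Let $M'=\lceil M/2\rceil$. A \emph{face} is a set of $2^{M'}$ cells obtained by fixing the last $M-M'$ coordinates. For $2\le j\le M$, let $D_j$ be the least multiple of $2^{M'}$ that is at least $(1-2a)k_j+aD/M$. For large $M$ we have $\sum_jD_j\le D-2^{M'}$. So there are disjoint unions of faces $V_2,\dots,V_M$, with $|V_j|=D_j$, that avoid the cell $(1,\dots,1)$. Let $V$ be their union. For $\nu\in V_j$ put
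\[
p_\nu=\frac u{MD_j}\le\frac u{aD},\qquad h_\nu=\max\{h(s_j),b/a\},\qquad r_\nu=\sigma_\nu h_\nu,
\]
where $\sigma_\nu\in\{-1,1\}$. The set $V$ has mass $u'=u(1-1/M)$. The remaining mass goes to $(1,\dots,1)$ with label $1$, where every expert is right. Since $V_2\cup\dots\cup V_j$ has mass $s_j$, all these distributions satisfy $(\mathcal H_h)$.

By (\ref{sharpcell}), (\ref{jensen}) and Lemma \ref{psi},
\begin{equation}\label{lowgain}
\sum_{\nu\in V}p_\nu h_\nu e_l(p_\nu,h_\nu)\le(1+o(1))\Big(\frac{\mathcal I}{1-2a}+\frac{ub^2}{a^2}\sqrt{\frac{lu}{aD}}\Big)=\frac{\mathcal I}{1-2a}+o(R).
\end{equation}

\medskip\noindent\emph{The priors.}
Let $\rho_\nu=b/h_\nu\le a$. For $m\le M'$, let $\mathbb Q_m$ be the joint law of the signs and the sample when the $\sigma_\nu$ are independent with means $\rho_\nu\nu_m$. Let $\mathbb Q_0$ be this law when they have mean zero. We write $\E_m$ and $\E_0$ for the corresponding expectations, and $\hat\sigma_\nu=\E_0(\sigma_\nu|\mathcal E_l)$.

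Given the covariates, different cells are independent under each of these laws. By Bayes' formula, the likelihood ratio of the sample under $\mathbb Q_m$ with respect to $\mathbb Q_0$ is
\[
\ell_m=\prod_{\nu\in V}(1+\rho_\nu\nu_m\hat\sigma_\nu),
\qquad\text{and}\qquad
\E_m(\sigma_\nu|\mathcal E_l)-\rho_\nu\nu_m=\frac{(1-\rho_\nu^2)\hat\sigma_\nu}{1+\rho_\nu\nu_m\hat\sigma_\nu}.
\]
Consequently
\[
\E_m\big|\E_m(\sigma_\nu|\mathcal E_l)-\rho_\nu\nu_m\big|\le\E_0|\hat\sigma_\nu|=e_l(p_\nu,h_\nu).
\]
With $\langle f,f'\rangle=\sum_Vp_\nu f(\nu)f'(\nu)/u'$, this yields
\begin{equation}\label{bayes}
\E_m\big(U(g_m)-U(\tilde g)\big)\ge bu'\big(1-\E_m\langle\tilde g,g_m\rangle\big)-\sum_{\nu\in V}p_\nu h_\nu e_l(p_\nu,h_\nu).
\end{equation}

\medskip\noindent\emph{The index $m$ cannot be located.}
Let $N_\nu$ and $W_\nu$ be the number and the sum of the labels in cell $\nu$. Then $\hat\sigma_\nu=\tanh(W_\nu\operatorname{artanh}h_\nu)$, read as $\sgn W_\nu$ if $h_\nu=1$. In particular $\hat\sigma_\nu^2\le h_\nu\hat\sigma_\nu W_\nu$. So under $\mathbb Q_0$, given the covariates, $\hat\sigma_\nu$ is centered and its second moment is at most
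\[
h_\nu\E_0(\sigma_\nu W_\nu|N_\nu)=h_\nu^2N_\nu.
\]
For $|y|\le a$, Taylor's formula gives $(1+y)^{1+a}\le1+(1+a)y+a'y^2$, where $a'=a(1+a)/(2(1-a))$. Therefore
\[
\E_0\ell_m^{1+a}\le\E\prod_{\nu\in V}(1+a'b^2N_\nu)\le\E(1+a'b^2)^{\sum_VN_\nu}\le e^{a'b^2lu}\le M^{a(1-a)}.
\]
The experts $g_1,\dots,g_{M'}$ are orthonormal for $\langle\cdot,\cdot\rangle$, because $p_\nu$ is constant on each face in $V$. By Bessel's inequality, at most $a^{-2}$ of the events $\{\langle\tilde g,g_m\rangle>a\}$ occur at once. H\"older's inequality now gives
\[
\frac1{M'}\sum_{m\le M'}\mathbb Q_m\big(\langle\tilde g,g_m\rangle>a\big)\le\Big(\frac{M^{1-a}}{a^2M'}\Big)^{a/(1+a)}\to0.
\]
Average (\ref{bayes}) over $m$, and use (\ref{lowgain}) and $bu=2\sqrt{1-3a}\,A(u)$. We obtain
\[
\sup_{P\in\mathcal P_h}\Reg(\tilde g,P)\ge(1-a)\sqrt{1-3a}\,A(u)-\frac{\mathcal I}{2(1-2a)}-o(R)\ge(1-Ca-o(1))R.
\]
Since $a$ is arbitrary, the proof is complete.
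\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
For constant $h$, Jensen's inequality gives $G(u)=h^2u\psi(lu/D)$, which is the formula in a).

For the power profile, H\"older's inequality shows that the infimum of $\int_0^uh^2\sqrt\lambda$ over admissible $\lambda$ is $\sqrt{l/D}\,(\int_0^uh^{4/3})^{3/2}$. For every $\delta>0$ there is $C_\delta$ such that
\[
(1-\delta)\sqrt{2\lambda/\pi}-C_\delta\le\psi(\lambda)\le\sqrt{2\lambda/\pi}.
\]
Hence $G(u)\sim\sqrt{2l/(\pi D)}\,\vartheta^{3/2}u^{3/2+2/\kappa}$ whenever $lu/D\to\infty$.

In the three asymptotic cases take, respectively,
\[
u_1=\frac1{2l}\Big(\frac{dD^2}{h^4}\Big)^{1/3},\qquad u_1=\frac{\sqrt{\pi dD}}{3h^2l},\qquad u_1=\Big(\frac{\pi dD}{9\vartheta l^2}\Big)^{\kappa/(2\kappa+4)},
\]
and $q=2$, $q=3/2$, $q=3/2+2/\kappa$. The hypotheses ensure that eventually $u_1\le1$, and that $lu_1/D$ tends to $0$ in the first case and to $\infty$ in the other two. Therefore
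\[
\frac{A(yu_1)-G(yu_1)/2}{A(u_1)}=\sqrt y-\frac{y^q}{2q}+o(1),
\]
uniformly for $y\le1/u_1$ in compact subsets of $(0,\infty)$. The left side is always at most $\sqrt y$. By Lemma \ref{scale} a), it stays negative once it is negative. The limit is largest at $y=1$, so $R\sim(1-1/(2q))A(u_1)$. This gives the three stated equivalents.
\end{proof}

\begin{proof}[Proof of Proposition \ref{original}]
Let $p=\min\{1/D,1/(16lh^2)\}$ and $\rho=\min\{1,(16lp)^{-1/2}\}\ge h$. Give each of the $D/2$ cells with $\nu_1=1$ mass $p$ and $r_\nu=\rho$. Put the remaining mass on $(-1,\dots,-1)$ with label $-1$. Then $g_1$ is optimal on every cell of positive mass. By (\ref{sharpcell}), $e_l(p,\rho)\le2\rho\sqrt{lp}\le1/2$. So $g_T$ is wrong on each cell with $\nu_1=1$ with probability at least $1/4$, and
\[
\Reg(g_T,P)\ge\frac{Dp\rho}8\ge\frac1{128}\min\Big\{1,\sqrt{\frac Dl},\frac D{hl}\Big\}.\qedhere
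\]
\end{proof}

\end{document}
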